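# A least-squares proof of the Karush-Kuhn-Tucker conditions for nonsmooth semi-infinite programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Kanzi's Karush-Kuhn-Tucker conditions for semi-infinite programs in $\mathbb R^n$ with locally Lipschitz data. The conditions hold under the Kuhn-Tucker or Abadie constraint qualification, and under the Guignard qualification if the Clarke directional derivative of the objective is concave. They take the form of a finite multiplier rule when the cone generated by the active subdifferentials is closed. The proof is a single least-squares minimization. It uses no separation theorem, no Hahn-Banach theorem, and no subdifferential calculus.

**Keywords** Optimality condition · Semi-infinite programming · Clarke subdifferential · Constraint qualification · Least squares

## 1 Introduction

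In *semi-infinite programming* one minimizes a function of finitely many variables under a family of constraints that may be infinite; see the survey [10] for theory and applications. This paper concerns the problem

$$\inf f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i\in I,\qquad x\in\mathbb R^n, \tag{SIP}$$

where $I$ is any nonempty set, and $f$ and the $g_i$ are locally Lipschitz.

Conditions of Karush-Kuhn-Tucker (KKT) type for convex SIP were obtained by López and Vercher [11]. For nonconvex, nonsmooth data, Zheng and Yang [14] derived multiplier rules by variational analysis, and Kanzi and Nobakhtian [9] studied qualifications of Abadie and Zangwill type through the Clarke subdifferential.

Kanzi [8, Theorems 4.3 and 4.4] proved KKT conditions under the Kuhn-Tucker qualification, and under the Guignard qualification with a concavity assumption. His proof uses Lebourg's mean-value theorem, upper semicontinuity of the subdifferential, the max formula for directional derivatives, the convex sum rule, and the bipolar theorem.

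The simplest proof previously known to us is the standard separation argument, recalled in Remark 4.4. It is brief because it quotes two duality theorems: strict separation, and the max formula, which is a form of the Hahn-Banach theorem. These carry the difficulty. Indeed, the bipolar theorem and the max formula are both special cases of the KKT theorem to be proved (Remark 4.5).

Our proof needs neither theorem. We look for a vector $z$ in the cone generated by the constraints, after closure, such that $-z$ is a subgradient of $f$. We choose $z$ to minimize the integrated squared violation of the subgradient inequality. The first-order condition for this smooth problem then shows, in one line, that the violation is zero. Only elementary calculus is required, and both of Kanzi's theorems follow together.

The idea has precedents. Least-squares solutions of finite systems of linear inequalities go back at least to Han [7]. Least squares is used to prove theorems of the alternative by Dax [5] and by Contesse, Hiriart-Urruty and Penot [4], and these are the works closest to ours. Integrals of constraint violations serve as penalty functions in SIP [3]. The penalty proofs of McShane [12] and of Haeser and dos Santos [6] also avoid duality, but they treat smooth problems under stronger qualifications and use a sequence of minimizations. Our contribution is to apply least squares to the continuum of inequalities that defines the Clarke subdifferential. We have not seen this proof elsewhere, and we claim no novelty for the statements.

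Section 2 fixes the notation, and Sect. 3 recalls the constraint qualifications. Section 4 contains the proof and compares it with the separation argument.

## 2 Notations and preliminaries

For $M\subseteq\mathbb R^n$, we write $\overline{conv}(M)$ for the closed convex hull of $M$, and $cone(M)$ for the set of finite nonnegative combinations of its elements, including $0$. The closure of $cone(M)$ is $\overline{cone}(M)$, and the polar cone of $M$ is

$$M^0:=\{d\in\mathbb R^n\mid \langle z,d\rangle\le0\ \ \forall z\in M\}.$$

For $s\in\mathbb R$ we put $s_-:=\max\{-s,0\}$. A function $p:\mathbb R^n\to\mathbb R$ is *sublinear* if $p(td)=tp(d)$ and $p(d+e)\le p(d)+p(e)$ for all $t\ge0$ and $d,e\in\mathbb R^n$.

**Definition 2.1** Let $\bar x\in M\subseteq\mathbb R^n$. A vector $d$ belongs to the *contingent cone* $T(M,\bar x)$ if, for some sequence of positive numbers $t_k\to0$, there are $d^k\to d$ with $\bar x+t_kd^k\in M$. It belongs to the *cone of attainable directions* $A(M,\bar x)$ if this holds for every such sequence $t_k$.

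**Definition 2.2** Let $\varphi$ be finite and Lipschitz near $\bar x$. Its *Clarke directional derivative* and *Clarke subdifferential* at $\bar x$ are

$$\varphi^0(\bar x;d):=\limsup_{y\to\bar x,\ t\downarrow0}\frac{\varphi(y+td)-\varphi(y)}{t},$$

$$\partial_c\varphi(\bar x):=\{\xi\in\mathbb R^n\mid\langle\xi,d\rangle\le\varphi^0(\bar x;d)\ \ \forall d\in\mathbb R^n\}.$$

The set $\partial_c\varphi(\bar x)$ is convex, being defined by linear inequalities. We need one more standard fact [2, Proposition 2.1.1], whose proof we include.

**Lemma 2.3** *The function $p=\varphi^0(\bar x;\cdot)$ is sublinear and Lipschitz.*

*Proof* If $L$ is a Lipschitz constant of $\varphi$ near $\bar x$, then $|p(d)|\le L\|d\|$. Rescaling $t$ gives positive homogeneity. With $y'=y+te$, which also tends to $\bar x$, we have

$$\varphi(y+t(d+e))-\varphi(y)=[\varphi(y'+td)-\varphi(y')]+[\varphi(y+te)-\varphi(y)].$$

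Dividing by $t$ and taking upper limits gives subadditivity. Finally, $p(d)-p(e)\le p(d-e)\le L\|d-e\|$. □

## 3 Constraint qualifications

Let $P$ be the feasible set of SIP, and let $\bar x\in P$. Throughout, $f$ and each active $g_i$ are finite and Lipschitz near $\bar x$; no uniformity in $i$ is assumed. As in [8], put

$$I^{\bar x}:=\{i\in I\mid g_i(\bar x)=0\},\qquad Z(\bar x):=\bigcup_{i\in I^{\bar x}}\partial_cg_i(\bar x),$$

and write $Z^0(\bar x)$ for the polar cone of $Z(\bar x)$. If $I^{\bar x}$ is empty, then $cone(Z(\bar x))=\{0\}$ and $Z^0(\bar x)=\mathbb R^n$.

**Definition 3.1** ([8,9]) At $\bar x$, the constraints satisfy

(a) the Kuhn-Tucker qualification (KTCQ) if $Z^0(\bar x)\subseteq A(P,\bar x)$;

(b) the Abadie qualification (ACQ) if $Z^0(\bar x)\subseteq T(P,\bar x)$;

(c) the Guignard qualification (GCQ) if $Z^0(\bar x)\subseteq\overline{conv}(T(P,\bar x))$.

Directly from the definitions,

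$$\text{KTCQ}\Longrightarrow\text{ACQ}\Longrightarrow\text{GCQ}.$$

## 4 Necessary optimality conditions

The first lemma is the familiar statement that no tangent direction is a descent direction.

**Lemma 4.1** *If $\bar x$ is a local solution of SIP, then $f^0(\bar x;d)\ge0$ for all $d\in T(P,\bar x)$.*

*Proof* Take $t_k$ and $d^k$ as in Definition 2.1, and let $L$ be a Lipschitz constant of $f$ near $\bar x$. For large $k$,

$$0\le\frac{f(\bar x+t_kd^k)-f(\bar x)}{t_k}\le\frac{f(\bar x+t_kd)-f(\bar x)}{t_k}+L\|d^k-d\|.$$

The upper limit of the right-hand side is at most $f^0(\bar x;d)$. □

The second lemma is the heart of the matter. Its statement is a known form of the sandwich theorem (see [1,13]); the point is its proof.

**Lemma 4.2** *Let $p:\mathbb R^n\to\mathbb R$ be continuous and sublinear, and let $K\subseteq\mathbb R^n$ be a closed convex cone containing $0$. If $p\ge0$ on $K^0$, then there is $z\in K$ such that*

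$$p(u)+\langle z,u\rangle\ge0\qquad\forall u\in\mathbb R^n.$$

*Proof* Put $Q:=[-1,1]^n$ and

$$q_z(u):=p(u)+\langle z,u\rangle,\qquad \Phi(z):=\int_Q\big(q_z(u)_-\big)^2\,du .$$

The function $s\mapsto(s_-)^2$ has the continuous derivative $-2s_-$, so $\Phi$ can be differentiated under the integral sign. Also, $\langle z,u\rangle_-\le q_z(u)_-+|p(u)|$, which gives

$$2\Phi(z)+2\int_Qp(u)^2\,du\ \ge\ \int_Q\big(\langle z,u\rangle_-\big)^2du\ =\ \frac{2^n}{6}\|z\|^2 .$$

Hence $\Phi$ is coercive and attains its minimum over $K$ at some point $z$. Set

$$d:=-\tfrac12\nabla\Phi(z)=\int_Qq_z(u)_-\;u\,du .$$

If $w\in K$ or $w=-z$, then $z+tw\in K$ for $0\le t\le1$, so minimality gives $\langle w,d\rangle\le0$. Thus $d\in K^0$ and $\langle z,d\rangle\ge0$. By the hypothesis on $p$, it follows that $q_z(d)\ge0$.

Since $q_z$ is sublinear, $q_z(\sum c_ju_j)\le\sum c_jq_z(u_j)$ for finite sums with $c_j\ge0$. Applying this to Riemann sums for $d$ and passing to the limit, we obtain

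$$0\ \le\ q_z(d)\ \le\ \int_Qq_z(u)_-\;q_z(u)\,du\ =\ -\Phi(z).$$

So $\Phi(z)=0$. Therefore $q_z\ge0$ on $Q$ by continuity, and on $\mathbb R^n$ by homogeneity. □

We now reach the main theorem. Case (i) contains [8, Theorem 4.3], and case (ii) contains [8, Theorem 4.4].

**Theorem 4.3** (KKT condition) *Let $\bar x$ be a local solution of SIP. Assume one of the following:*

(i) *KTCQ, or merely ACQ, holds at $\bar x$;*

(ii) *GCQ holds at $\bar x$, and $f^0(\bar x;\cdot)$ is concave.*

*Then the following assertions hold.*

(a) $0\in\partial_cf(\bar x)+\overline{cone}(Z(\bar x))$.

(b) *If $cone(Z(\bar x))$ is closed, there are $\lambda_i\ge0$, $i\in I^{\bar x}$, only finitely many of them nonzero, such that*

$$0\in\partial_cf(\bar x)+\sum_{i\in I^{\bar x}}\lambda_i\,\partial_cg_i(\bar x).$$

*Proof* (a) Let $p:=f^0(\bar x;\cdot)$ and $K:=\overline{cone}(Z(\bar x))$. By Lemma 4.1, the closed set $\{d\mid p(d)\ge0\}$ contains $T(P,\bar x)$. In case (ii) this set is convex, so it also contains $\overline{conv}(T(P,\bar x))$. In both cases it therefore contains $Z^0(\bar x)$, and hence $K^0$.

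By Lemmas 2.3 and 4.2, there is $z\in K$ with $\langle -z,u\rangle\le p(u)$ for all $u$. By definition, this says that $-z\in\partial_cf(\bar x)$.

(b) Now $z\in cone(Z(\bar x))$, so $z$ is a finite sum $\sum_j\mu_j\zeta_j$ with $\mu_j>0$ and $\zeta_j\in\partial_cg_{i_j}(\bar x)$, where $i_j\in I^{\bar x}$. Let $\lambda_i$ be the sum of those $\mu_j$ for which $i_j=i$. If $\lambda_i>0$, the corresponding terms add up to an element of $\lambda_i\partial_cg_i(\bar x)$, by convexity. If $\lambda_i=0$, then $\lambda_i\partial_cg_i(\bar x)=\{0\}$, because Lemma 4.2 with $K=\mathbb R^n$ and $p=g_i^0(\bar x;\cdot)$ shows that $\partial_cg_i(\bar x)$ is nonempty. □

The proof is complete, and nothing below is needed for it. We close by comparing it with the usual argument.

**Remark 4.4** *The separation argument.* With $p$ and $K$ as above, one checks that $\partial_cf(\bar x)$ is compact, so that $\partial_cf(\bar x)+K$ is closed and convex. If (a) fails, one strictly separates this set from $0$. This yields $d\in K^0$ with $\langle\xi,d\rangle<0$ for all $\xi\in\partial_cf(\bar x)$. One then invokes the max formula

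$$p(d)=\max\{\langle\xi,d\rangle\mid\xi\in\partial_cf(\bar x)\}$$

to get $p(d)<0$, a contradiction.

If both duality theorems are granted, this is as short as our proof. Written out from the definitions, however, it needs two separate existence arguments. One is a nearest-point construction for the separating vector. The other is a Hahn-Banach extension, or a second separation, for the maximizing subgradient. Lemma 4.2 replaces both, together with the closedness check and the argument by contradiction, by one minimization. It is in this sense that the present proof is simpler.

**Remark 4.5** *The duality theorems as special cases.* Let $M\subseteq\mathbb R^n$ be nonempty, and consider the constraints $\langle a,x\rangle\le0$, $a\in M$, at $\bar x=0$. Then $Z(0)=M$ and $P=M^0$, and KTCQ holds because $P$ is a cone. If $f$ is Lipschitz and sublinear, then $f^0(0;\cdot)=f$, since $f(y+td)-f(y)\le tf(d)$ with equality at $y=0$.

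- Take $f=-\langle b,\cdot\rangle$ with $b\in M^{00}$. Then $0$ is a solution, and Theorem 4.3(a) says that $b\in\overline{cone}(M)$. This is the bipolar theorem, that is, the separation theorem for cones.

- Let $p$ be Lipschitz and sublinear, and let $h\ne0$. Choose $c$ with $\langle c,h\rangle=p(h)$, and take $M=\{h\}^0$ and $f=p-\langle c,\cdot\rangle$. Then $f$ vanishes on $P=\{th\mid t\ge0\}$. Theorem 4.3(a) gives $z\in M$ such that $\xi:=c-z$ satisfies $\langle\xi,\cdot\rangle\le p$. Moreover, $\langle\xi,h\rangle\ge\langle c,h\rangle=p(h)$. This is the max formula.

Thus every self-contained proof of Theorem 4.3 also establishes these two results, and the minimization of $\Phi$ does so at once.
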